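# A jump in the worst-case complexity of nested inexact ISTA with warm restart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested proximal methods compute each proximity operator with an inner loop, usually started from the previous dual point. We study how much this warm restart saves in the worst case when the outer loop is the non-accelerated method ISTA. The inner loop is a dual projected gradient method, with or without momentum, stopped by a duality gap test at precision $C/k^q$. On normalized problems with a finite, positively homogeneous penalty, if $q\le 1/4$ and $C\ge4$, every inner loop ends after one iteration. If $q>1/4$, then for every $C$ and every large $N$ there is a problem in $\mathbb R^4$ on which each outer step between $N/2$ and $N$ takes $\Omega(N^{2q})$ projected gradient iterations, or $\Omega(N^q)$ FISTA iterations. For projected gradient this matches the bound that ignores warm restart. The complexity exponent is therefore discontinuous in $q$. For $C\ge4$ it jumps at $q=1/4$ from $2$ to $3$ with inner projected gradient, and from $2$ to at least $5/2$ with inner FISTA.

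## 1 Introduction

Total variation and overlapping group lasso regularization lead to the minimization over $\mathbb R^d$ of
$$F(x)=f(x)+\omega(Bx),\qquad \omega(w)=\max_{v\in K}\langle v,w\rangle ,$$
with $f$ convex and smooth, $B$ linear, and $K\subset\mathbb R^m$ convex and compact. The proximity operator of $\omega\circ B$ is usually computed through its dual. With unit step size, iteration $k\ge1$ of inexact ISTA is
$$y_k=x_{k-1}-\nabla f(x_{k-1}),\qquad x_k=y_k-B^Tv_k, \tag{1}$$
where an inner algorithm produces $v_k$ by approximately minimizing $\Psi(v)=\frac12\|y_k-B^Tv\|^2$ over $K$.

Villa, Salzo, Baldassarre and Verri [14] stop the inner algorithm when a duality gap certifies precision $\epsilon_k=C/k^q$. For the accelerated version of (1), they bound the global complexity by summing a worst-case inner count over the outer steps. Cost models of the same kind are optimized in [10, 13], and Li and Wang [8] obtain smaller inner counts under quadratic growth.

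The count in [14] gives no credit to *warm restart*, that is, to starting the inner loop at $v_{k-1}$. The experiments there suggest that much is lost in this way, especially for ISTA. In Table 1 of [14], ISTA with $q=0.1$ uses 23031 inner iterations for 23031 outer steps. With $q=0.5$, on another problem, it uses 5213 for 4603. Convergence results for warm-restarted schemes are known when the number of inner iterations is fixed in advance [2, 3, 4, 6, 9], but they do not apply when a test chooses that number.

We determine for which $q$ warm restart improves this way of counting for ISTA. There are three steps. First, we show that the test costs nothing when $q\le1/4$ and $C\ge4$ (Section 2). This follows from standard estimates. Second, we state our main result, a lower bound for every $q>1/4$, and deduce that the global complexity is discontinuous (Section 3). Third, we construct the example (Section 4). In it, the extra iterations requested by the test feed an oscillation, which makes the test fail again at the next step. To our knowledge, the lower bound and the discontinuity are new. The accelerated outer loop is not treated.

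## 2 Convergence of inexact ISTA with warm restart

Let $\mathcal P$ be the class of problems, in any dimension, such that $\nabla f$ is $1$-Lipschitz, $\|B\|\le1$, $K$ lies in the unit ball, $v_0\in K$, and $\|x_0-x^*\|\le1$ for some minimizer $x^*$. At outer step $k$ write $z(v)=y_k-B^Tv$. For $v\in K$, the duality gap of [14] equals
$$G(v)=\omega(Bz(v))-\langle v,Bz(v)\rangle .$$

**Definition 1.** *Fix $C>0$, $q\ge0$ and coefficients $\beta_j\in[0,1]$. The* warm-restarted inner loop *sets $v^0=\hat v^0=v_{k-1}$ and*
$$v^{j+1}=P_K\big(\hat v^j+Bz(\hat v^j)\big),\qquad \hat v^{j+1}=v^{j+1}+\beta_{j+1}(v^{j+1}-v^j). \tag{2}$$
*It returns $v_k=v^{n_k}$, where $n_k$ is the first $n\ge1$ such that*
$$G(v^n)\le\delta_k:=\epsilon_k^2/2=C^2/(2k^{2q}).$$

Projected gradient is the case $\beta_j=0$, and FISTA [1] is also of the form (2). We measure the reach of $n$ inner iterations by
$$\tau_n=\alpha_1+\dots+\alpha_n,\qquad \alpha_1=1,\quad \alpha_{j+1}=1+\beta_j\alpha_j .$$
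For projected gradient, $\tau_n=n$. In general $\alpha_{j+1}\le\alpha_j+1$, so $\alpha_{j+1}^2-\alpha_j^2\le2\alpha_{j+1}$, and
$$\tau_n\le n^2,\qquad \alpha_n^2\le2\tau_n . \tag{3}$$

The following standard bounds (compare [12, 14]) make no use of warm restart.

**Proposition 1.** *On $\mathcal P$, after $N$ completed outer steps,*
$$\min_{k\le N}F(x_k)-\min F\le\frac1N\Big(\frac12+\sum_{k=1}^N\delta_k\Big).$$
*With inner projected gradient, $n_k\le2\lceil4/\delta_k\rceil$.*

*Proof.* The descent lemma, convexity of $f$, and $\langle v_k,Bx^*\rangle\le\omega(Bx^*)$ give
$$f(x_k)+\langle v_k,Bx_k\rangle-\min F\le\tfrac12\|x_{k-1}-x^*\|^2-\tfrac12\|x_k-x^*\|^2. \tag{4}$$
The left side is $F(x_k)-\min F-G(v_k)$. Summing proves the first claim.

Put $M=I-BB^T$, so that $0\preceq M\preceq I$, and $\|v\|_M^2=\langle Mv,v\rangle$. The optimality condition of a projected gradient step $v\mapsto v^+$ is
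$$\langle u-v^+,Bz(v^+)\rangle\le\langle u-v^+,M(v^+-v)\rangle\qquad\text{for all }u\in K. \tag{5}$$
Hence $G(v^+)\le2\|v^+-v\|_M\le 2\|v^+-v\|$. After $n$ steps, $\Psi$ is within $2/n$ of its minimum [1]. Step lengths do not increase, and each step lowers $\Psi$ by at least half its squared length. Thus $\|v^{2n}-v^{2n-1}\|\le2/n$ and $G(v^{2n})\le4/n$. ∎

### 2.1 When one inner iteration is enough

With $n_k\equiv1$, the scheme is the primal-dual method of [4, 6, 9]. The next proof applies the usual estimates for that method, and the monotone residual argument (see [5]), to the stopping test.

**Theorem 1.** *Let $q\le1/4$ and $C\ge4$. For every problem in $\mathcal P$ and every inner algorithm (2), $n_k=1$ for all $k$. Moreover,*
$$F(x_N)-\min F\le\frac{14}{\sqrt N},\qquad F\Big(\frac1N\sum_{k=1}^Nx_k\Big)-\min F\le\frac5{2N}.$$
*For every $N\ge2$, some problem in $\mathcal P$ has $\min_{k\le N}F(x_k)-\min F\ge1/(4\sqrt N)$.*

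*Proof.* Let $S:(x_{k-1},v_{k-1})\mapsto(x_k,v_k)$ be the map with one inner iteration, and put $|(x,v)|^2=\|x\|^2+\|v\|_M^2$. Take two inputs. Let $E=(e,w)$ be their difference, $E^+=(e^+,w^+)$ the difference of the outputs, and $g$ the difference of the gradients of $f$.

We have $B^Tw^+=e-e^+-g$. Adding the two instances of (5) gives
$$\langle e-e^+,e^+\rangle+\langle M(w-w^+),w^+\rangle\ge\langle g,e^+\rangle .$$
By cocoercivity, $\langle g,e^+\rangle\ge\|g\|^2+\langle g,e^+-e\rangle\ge-\frac14\|e^+-e\|^2$. Therefore
$$|E^+|^2\le|E|^2-\tfrac12|E^+-E|^2 .$$

The optimality conditions at $x^*$ provide a fixed point $(x^*,v^*)$ of $S$, at distance at most $\sqrt5$ from $(x_0,v_0)$. The orbit of $S$ stays within that distance. Its increments are nonincreasing in $|\cdot|$, and their squares sum to at most $10$. So the $k$th increment is at most $\sqrt{10/k}$, and
$$G(v_k)\le2\sqrt{10/k}\le8/\sqrt k\le\delta_k .$$
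The orbit of $S$ passes every test, which proves $n_k=1$.

By (4), $F(x_N)-\min F\le(2+\sqrt5)\sqrt{10/N}\le14/\sqrt N$. For the average, bound the right side of (5) by $\frac12\|u-v_{k-1}\|_M^2-\frac12\|u-v_k\|_M^2$. Add (4), sum over $k$, use convexity of $f$, and maximize over $u\in K$.

For the last claim, consider a coordinate on which $f=0$, $B$ acts as a scalar $\mu\in(0,1)$, and the projection is inactive. Direct substitution shows that $S$ acts on $\zeta=x+i\sqrt{1-\mu^2}\,v$ by
$$\zeta\mapsto\sqrt{1-\mu^2}\,\big(\sqrt{1-\mu^2}+i\mu\big)\,\zeta . \tag{6}$$
Take two such coordinates with $\mu=N^{-1/2}$ and initial values $\zeta=1/2$ and $\zeta=i/2$. Let $K$ be the unit disc. The projection is then inactive, and $F(x_k)=\frac\mu2(1-\mu^2)^{k/2}\ge\mu/4$ for $k\le N$. ∎

## 3 Global iteration complexity

One might expect the inner cost to grow gradually once $q$ exceeds $1/4$. Our main result shows that it does not.

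**Theorem 2.** *There is an absolute constant $C_0>0$ with the following property. Suppose that $q>1/4$ and $C>0$, or that $q=1/4$ and $0<C\le C_0$. Then there is $c>0$ such that, for every sufficiently large $N$, some problem in $\mathcal P$ with $d=4$, $m=3$, $\|B\|=1$ and $v_0=0$ satisfies*
$$\tau_{n_k}\ge c\,k^{2q}\quad\text{for all }N/2\le k\le N,\qquad\quad \min_{k\le N}F(x_k)-\min F\ge c\,N^{-\min\{2q,1\}} .$$
*The same problem works for all inner algorithms (2).*

Let $\mathcal C(\epsilon)$ be the supremum over $\mathcal P$ of the number of inner iterations performed until some $x_k$ has $F(x_k)-\min F\le\epsilon$. Say that an inner algorithm (2) has *order $p$* if $\tau_n=O(n^p)$ and it reaches $G\le\delta$ within $O(\delta^{-1/p})$ iterations, uniformly over problems and starting points.

Projected gradient has order $1$, by Proposition 1. FISTA followed by FISTA-G produces, in $n$ steps, a subgradient of the constrained dual objective of norm $O(1/n^2)$ [7]. Since $G$ is at most twice that norm, running this pair on blocks of doubling length gives order $2$.

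**Corollary 1.** *Let $C\ge4$, and let the inner algorithm have order $p$. As $\epsilon\to0$,*
$$\mathcal C(\epsilon)=\begin{cases}\Theta\big(\epsilon^{-2}\big)&\text{if }0\le q\le1/4,\\[2pt] \Theta\big(\epsilon^{-\frac{2q/p+1}{2q}}\big)&\text{if }1/4<q<1/2,\\[2pt] \Theta\big(\epsilon^{-(2q/p+1)}\big)&\text{if }q>1/2.\end{cases}$$
*At $q=1/2$ the last formula holds up to logarithmic factors.*

*Proof.* The first case is Theorem 1. In the other cases, Proposition 1 shows that $N=O(\epsilon^{-1/\min\{2q,1\}})$ outer steps suffice, with an extra logarithm at $q=1/2$. They cost $O(N^{2q/p+1})$ inner iterations. For the lower bound, apply Theorem 2 with the largest $N$ such that $cN^{-\min\{2q,1\}}>\epsilon$. ∎

For $q>1/4$, these are exactly the exponents obtained by applying the counting of [14, Section 3] to ISTA. Warm restart does not improve them. At $q=1/4$ the exponent jumps from $2$ to $2+1/p$.

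For inner FISTA, which is the choice in the experiments of [14], Theorem 2 and (3) give
$$\mathcal C(\epsilon)=\Omega\big(\epsilon^{-(1+q)/\min\{2q,1\}}\big)\qquad(q>1/4).$$
Its exponent thus jumps from $2$ to at least $5/2$. We do not prove a matching upper bound for this inner algorithm.

Averaging the iterates does not remove the jump. For $q\le1/4$ and $C\ge4$, the average has complexity $O(1/\epsilon)$ by Theorem 1. For $q>1/4$ it has complexity $\Omega(\epsilon^{-1-q})$ with every inner algorithm (2), as shown at the end of Section 4.

These are worst-case statements. The example depends on $N$ and its constants are small, so it does not contradict the good behavior observed in [14] at $q=0.5$. The case $q<1/4$ with small $C$ is left open.

## 4 Construction of the example

Two coordinates carry an oscillation along the boundary of the region accepted by the test. We describe it by a differential equation, show that the nested iteration follows this equation, and then arrange for the oscillation to start.

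Fix $\Lambda=10^{-3}$. We shall choose a small absolute constant $\eta>0$, and then a smaller absolute constant $\gamma>0$. In polar coordinates $\xi=r(\cos\varphi,\sin\varphi)$, define
$$\nu(\xi)=r\,(1+\eta\chi(\varphi)),\qquad \chi(\varphi)=\tfrac14\cos2\varphi-\tfrac\Lambda2\sin2\varphi .$$
For small $\eta$ we have $1+\eta(\chi+\chi'')>0$, so $\nu$ is a norm. For $\xi,s\in\mathbb R^2$, put
$$\Sigma=\operatorname{diag}(1+\eta,1-\eta),\qquad \Gamma(\xi,s)=\nu(\xi)-\langle s,\xi\rangle,\qquad s\wedge\xi=s_1\xi_2-s_2\xi_1 .$$

### 4.1 A self-sustained oscillation

For $Y=(\xi,\ell)\in\mathbb R^2\times\mathbb R$ with $\xi\ne0$, let $s(Y)$ solve
$$\Gamma(\xi,s)=1,\qquad s\wedge\Sigma\xi=\ell . \tag{7}$$
This linear system is nonsingular because $\langle\Sigma\xi,\xi\rangle>0$. Consider the smooth equation $\dot Y=V(Y)$ given by
$$\dot\xi=-s(Y),\qquad \dot\ell=-s(Y)\wedge\Sigma s(Y). \tag{8}$$

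Let $u=\dot r$ and $w=r\dot\varphi$ be the radial and tangential velocities, and let $h=1+\eta\cos2\varphi$. Then (7) and (8) become
$$u=\frac1r-1-\eta\chi,\qquad \ell=r(hw+\eta u\sin2\varphi),\qquad \dot\ell=\eta\big((u^2-w^2)\sin2\varphi+2uw\cos2\varphi\big).$$
Set $J=\ell/\sqrt h$. Differentiation gives
$$\dot u=-\frac u{r^2}+\eta\dot\varphi\Big(\Lambda\cos2\varphi+\frac12\sin2\varphi\Big),\qquad
\dot J=\frac{\eta u}{\sqrt h}\Big(u\sin2\varphi+2w\cos2\varphi+\frac{\eta w}h\sin^22\varphi\Big). \tag{9}$$

We use $(u,J,\varphi)$ as coordinates for $Y$, and define the compact sets
$$Q=\{|u|\le\eta,\ |J-\Lambda|\le\Lambda/4\},\qquad W=\{-2\eta\le u\le4\Lambda,\ |J-\Lambda|\le\Lambda/2\}.$$
Let $Y^\circ=(\xi^\circ,\ell^\circ)$ be the point with $(u,J,\varphi)=(3\Lambda,\Lambda,0)$, and let $s^\circ=s(Y^\circ)$. Also define
$$A(Y)=\|s(Y)\|^2-\langle\nabla\nu(\xi),s(Y)\rangle=u^2+w^2+u(1+\eta\chi)+\eta\chi'w .$$
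On $W$ we have $w=J(1+u)+O(\eta)$. For small $\eta$ it follows that, on $W$,
$$\Lambda^2/5\le A\le1/2,\qquad 0.9\le\langle\Sigma\xi,\xi\rangle\le1.1,\qquad 0<w\le1.6\Lambda,\qquad\nu(\xi)\ge1/2. \tag{10}$$
Moreover, $\|\xi^\circ\|\le1$ and $3\Lambda\le\|s^\circ\|\le4\Lambda$.

**Lemma 1.** *Let $\eta$ be sufficiently small and $T=1/\eta$. Every solution of (8) starting in $Q\cup\{Y^\circ\}$ stays in the interior of $W$ on $[0,T]$, and lies in the interior of $Q$ at time $T$.*

*Proof.* While the solution is in $W$, we have $r^{-2}\ge1/2$ and $|\dot\varphi|\le2\Lambda$. By (9),
$$\min\{u(0),0\}e^{-t/2}-\eta/4\le u(t)\le\max\{u(0),0\}e^{-t/2}+\eta/4 .$$
Since $\dot J=O(\eta|u|)$, we get $J(t)=J(0)+O(\eta)$ for $t\le T$. So the solution does not reach the boundary of $W$, and $|u(T)|<\eta$. This settles the start at $Y^\circ$.

For a start in $Q$, we need the sign of the drift of $J$. We use a classical averaging computation (see [11]). Put $J_0=J(0)$. On $[0,T]$ we have $u=O(\eta)$ and $r=1+O(\eta)$, and both $w$ and $\dot\varphi$ equal $J_0+O(\eta)$. Hence
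$$\frac d{dt}\big(ue^{-2i\varphi}\big)=\Big(-(1+2iJ_0)u+\eta J_0\big(\Lambda\cos2\varphi+\tfrac12\sin2\varphi\big)\Big)e^{-2i\varphi}+O(\eta^2).$$
Also $\int_0^Te^{-4i\varphi}dt=J_0^{-1}\int_0^T\dot\varphi e^{-4i\varphi}dt+O(1)=O(1)$. Integrating, and using $\eta T=1$, gives
$$I:=\int_0^Tue^{-2i\varphi}dt=\frac{J_0(\Lambda-i/2)}{2(1+2iJ_0)}+O(\eta).$$
By (9), $\dot J=2\eta J_0u\cos2\varphi+O(\eta^3)$. Therefore
$$J(T)=J_0+2\eta J_0\operatorname{Re}I+O(\eta^2)=J_0+\eta\,\frac{J_0^2(\Lambda-J_0)}{1+4J_0^2}+O(\eta^2).$$
For small $\eta$, this gives $|J(T)-\Lambda|<\Lambda/4$. ∎

From now on $\eta$ is fixed.

### 4.2 The nested iteration follows the oscillation

For $\sigma>0$, define the *planar iteration* by $s^0=\hat s^0=s_{k-1}$ and
$$s^{j+1}=\hat s^j+\sigma\Sigma(x_{k-1}-\sigma\hat s^j),\qquad\hat s^{j+1}=s^{j+1}+\beta_{j+1}(s^{j+1}-s^j). \tag{11}$$
It stops at the first $n=n_k\ge1$ with $\sigma\Gamma(x_{k-1}-\sigma s^n,s^n)\le\delta_k$. It then sets $s_k=s^n$ and $x_k=x_{k-1}-\sigma s_k$.

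Put $\rho_k=\delta_k/\sigma$ and $\kappa_k=\sigma^2/\delta_k$. The first sequence decreases, the second increases, and $\delta_k=\rho_k^2\kappa_k$.

**Lemma 2.** *The following holds for all sufficiently small $\gamma$. Suppose that $(x_{k_0},s_{k_0})=(\rho_{k_0}\xi^\circ,s^\circ)$ and*
$$\kappa_k\le\gamma,\qquad\rho_k\le\Lambda/4,\qquad\delta_{k-1}/\delta_k\le1+\gamma\kappa_k\qquad(k_0<k\le N). \tag{12}$$

*a) For $k_0<k\le N$ the inner loop stops, its iterates satisfy $\|s^j\|\le\|s^\circ\|$, and $\sigma\nu(x_k)\ge\delta_k/2$.*

*b) If $k'\ge k_0$ and $\rho_{k'}\le\gamma$, then $\tau_{n_k}\ge\Lambda^2\kappa_k/(10\,\delta_k)$ for $k'+20/\Lambda^2\le k\le N$.*

*Proof.* All implied constants in this proof are absolute. Set
$$\xi_k=x_k/\rho_k,\qquad Y_k=(\xi_k,\ s_k\wedge\Sigma\xi_k),\qquad\Gamma_k=\Gamma(\xi_k,s_k).$$
We prove by induction that
$$Y_k\in W,\qquad1-\kappa_k\le\Gamma_k\le1,\qquad\|s_k\|\le\|s^\circ\|. \tag{13}$$
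This holds at $k_0$. Assume it up to $k-1$. Write $\xi,s,Y$ for the values at $k-1$, and $\delta,\kappa$ for $\delta_k,\kappa_k$. By (7) and (13), $s=s(Y)+O(\gamma)$.

*The inner iterates.* Put $\theta_j=\delta\tau_j$, and consider indices $j$ with $\theta_j\le2\kappa$. By (12), the first increment is
$$s^1-s=\delta\,\Sigma\Big(\frac{\delta_{k-1}}{\delta}\xi-\kappa s\Big)=\delta\,(\Sigma\xi+O(\gamma)).$$
In coordinate $i$, the $l$th increment is $\tilde\alpha_l$ times the first, where $\tilde\alpha_1=1$ and
$$\tilde\alpha_{l+1}=1+\beta_l\tilde\alpha_l-e\,(\tilde\alpha_1+\dots+\tilde\alpha_l+\beta_l\tilde\alpha_l),\qquad e=\sigma^2\Sigma_{ii}.$$
Here $e\tau_j\le2\kappa\theta_j\le4\gamma^2$. Induction on $l\le j$ gives $(1-e\tau_j)\alpha_l\le\tilde\alpha_l\le\alpha_l$. Thus, with $\xi^j=(x_{k-1}-\sigma s^j)/\rho_k$,
$$s^j=s+\theta_j(\Sigma\xi+O(\gamma)),\qquad\xi^j=\xi-\kappa s+O(\gamma\kappa). \tag{14}$$
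The test reads $\Gamma(\xi^j,s^j)\le1$, and Taylor's formula gives
$$\Gamma(\xi^j,s^j)=\Gamma_{k-1}+\kappa A(Y)-\theta_j\langle\Sigma\xi,\xi\rangle+O(\gamma\kappa). \tag{15}$$

*The stopping index.* We have $\theta_1=\rho_k^2\kappa\le\Lambda^2\kappa/16$. While $\theta_j<\kappa$, (3) gives
$$\theta_{j+1}-\theta_j\le\delta+\sqrt{2\delta\theta_j}\le2\rho_k\kappa .$$
So the first $\theta_j\ge\kappa$ is at most $2\kappa$. By (10) and (15), that iterate passes the test. The loop therefore stops, and (14) and (15) apply to all its iterates.

If $n_k=1$, then (10) and (15) give
$$\Gamma_k\ge\Gamma_{k-1}+\Lambda^2\kappa/10. \tag{16}$$
If $n_k>1$, the preceding inner iterate failed the test. Comparing (15) at the two indices gives
$$\Gamma_k\ge1-(2.2\rho_k+O(\gamma))\kappa . \tag{17}$$
In both cases $1-\kappa\le\Gamma_k\le1$.

*The dual norm.* Let $u$ be the radial velocity at $Y$. If $u<\Lambda$, then (10) and (14) give $\|s^j\|\le2\Lambda+O(\gamma)\le\|s^\circ\|$. If $u\ge\Lambda$, then $\langle s,\Sigma\xi\rangle=-r(uh-\eta w\sin2\varphi)+O(\gamma)\le-\Lambda/2$. In that case
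$$\|s^j\|^2=\|s\|^2+\theta_j\big(2\langle s,\Sigma\xi\rangle+O(\gamma)\big)\le\|s\|^2 .$$

*The outer step.* Since $\Sigma\xi\wedge\Sigma\xi=0$, the stopping index drops out of the update of $Y$ to first order. By (14),
$$Y_k=Y_{k-1}+\kappa_k\big(V(Y_{k-1})+O(\gamma)\big).$$
This is a perturbed Euler scheme for (8), with steps at most $\gamma$.

Divide the steps after $k_0$ into consecutive blocks with $\sum\kappa_k\in[T-\gamma,T]$, the last block possibly shorter. Consider a block that starts in $Q\cup\{Y^\circ\}$. By the discrete Gronwall inequality, the scheme stays within $O(\gamma)$ of the exact solution, up to and including a first exit from $W$. By compactness, both inclusions in Lemma 1 hold with a margin independent of $\gamma$. So for small $\gamma$ there is no exit, and a complete block ends in $Q$. This proves (13), and a) follows using (10).

*Proof of b).* By (13) and (16), at most $10/\Lambda^2$ consecutive steps after $k'$ can have $n_k=1$. Let $k'<k<N$ and $n_k>1$. Since $\rho_k\le\gamma$, (17) gives $\Gamma_k\ge1-O(\gamma\kappa_k)$. By (10) and (15), the iterate accepted at step $k+1$ must then have
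$$\theta_{n_{k+1}}\ge\Lambda^2\kappa_{k+1}/10>\theta_1 .$$
In particular $n_{k+1}>1$, and the argument repeats. ∎

### 4.3 Proof of Theorem 2

*Normalization.* Replacing $K$ by $K-v_0$ and $f$ by $f+\langle v_0,B\,\cdot\rangle$ moves the initial dual point to $0$. It changes neither $F$, nor the primal iterates, nor the gaps. Next, replacing $f,K,x_0,C$ by $t^2f(\cdot/t),tK,tx_0,tC$ multiplies the iterates by $t$ and the values by $t^2$, and preserves every $n_k$.

It is therefore enough to build a problem with $\|x_0-x^*\|\le2$ and with $K-v_0$ in the ball of radius $2$, for some constant at least $2C$. We use $2C$, except at $q=1/2$, where we take the constant as large as needed. We call it $C$ again.

*Parameters.* For an integer $k_0\ge1$, put
$$\rho=\min\Big\{\frac\Lambda4,\ \sqrt{\frac{\gamma k_0\delta_{k_0}}{4q}}\Big\},\qquad\sigma=\frac{\delta_{k_0}}\rho ,$$
so that $\rho=\rho_{k_0}$. Let $k_0$ be the least integer for which $\sigma^2\le\gamma\delta_N$. For large $N$ we then have $\gamma/2\le\kappa_N\le\gamma$, and there are two cases.

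- If $q\le1/2$, then $\rho=\Lambda/4$, $k_0=\Theta(N^{1/2})$, and $\sigma^2k_0=4C^4\Lambda^{-2}k_0^{1-4q}$.
- If $q>1/2$, then $\rho\to0$, $k_0=\Theta(N^{2q/(2q+1)})$, and $\sigma k_0=4q\rho/\gamma$.

In both cases $k_0=o(N)$ and, for large $N$,
$$\sigma^2k_0\le\gamma . \tag{18}$$
It is (18) that requires $q>1/4$, or $q=1/4$ with $C$ small. Conditions (12) hold as well. For the last of them, note that when $k>k_0$,
$$\delta_{k-1}/\delta_k-1\le4q/k_0\le\gamma\delta_{k_0}/\rho^2=\gamma\kappa_{k_0}\le\gamma\kappa_k .$$

*The initial point.* Set $(x_{k_0},s_{k_0})=(\rho\xi^\circ,s^\circ)$. Define $(x_k,s_k)$ for $0\le k<k_0$ by running the planar iteration backwards with $n_k=1$.

In the variables $x$ and $v=\Sigma^{-1/2}s$, each coordinate obeys (6) with $\mu^2=\sigma^2\Sigma_{ii}$. So the backward run is well defined. By (18), it increases each $|\zeta|$ by a factor of at most $1+O(\gamma)$. Hence
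$$\|x_k\|\le5\Lambda,\qquad \|s_k\|\le5\Lambda\qquad(0\le k\le k_0). \tag{19}$$
Let $R=\max_{k\le k_0}\|s_k\|$, so that $\|s^\circ\|\le R\le5\Lambda$.

*The problem.* Write the primal variable as $(x,a,b)\in\mathbb R^2\times\mathbb R\times\mathbb R$, and let $H=N^{\min\{2q,1\}}$. Let $\psi$ be the Huber function with $\psi(0)=0$ whose derivative is the projection onto $[-1/k_0,1/k_0]$. Define
$$f(x,a,b)=\psi(a)+\frac{b^2}{2H},\qquad B(x,a,b)=(\sigma\Sigma^{1/2}x,\ a),$$
$$K=\operatorname{conv}\big((K_0\times\{0\})\cup(K_1\times\{-1\})\big),$$
where $K_0=\Sigma^{-1/2}\{s:\|s\|\le R\}$ and $K_1=\Sigma^{-1/2}\partial\nu(0)$. Then
$$\omega(B(x,a,b))=\max\{\sigma R\|x\|,\ \sigma\nu(x)-a\}.$$
Thus $\min F=F(0)=0$. Start from the primal point $(x_0,1,1)$ and the dual point $(\Sigma^{-1/2}s_0,0)$. The required norm bounds hold, and $\|B\|=1$.

For $v\in K_0$ and $a\ge0$ we have $P_K(v,a)=(v,0)$. So, as long as $\|s^j\|\le R$, the inner iterates are $(\Sigma^{-1/2}s^j,0)$ with $s^j$ given by (11), and
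$$a_k=\max\{1-k/k_0,0\},\qquad b_k=(1-1/H)^k .$$
With $z=x_{k-1}-\sigma s^j$, the gap is
$$G=\max\big\{\sigma(R\|z\|-\langle s^j,z\rangle),\ \ \sigma\Gamma(z,s^j)-a_k\big\}. \tag{20}$$
The coordinate $a$ hides the second term from the test until step $k_0$.

*The steps $k\le k_0$.* We check that both terms of (20) are at most $\delta_{k_0}=\sigma\rho$ at $(z,s^1)=(x_k,s_k)$. Since $\delta_{k_0}\le\delta_k$, the first inner iterate is then accepted each time, and the algorithm reaches $(\rho\xi^\circ,s^\circ)$ at step $k_0$.

By (19), $x_k$ and $s_k$ change by $O(\sigma)$ per step, with an absolute constant. Using (18),
$$\sigma\Gamma(x_k,s_k)\le\sigma\rho+O(\sigma^2)(k_0-k)\le\sigma\rho+a_k .$$
This bounds the second term.

If $q\le1/2$, the first term is at most $50\Lambda^2\sigma\le\sigma\rho$, by (19).

If $q>1/2$, then $\sigma k_0=O(\rho)=o(1)$ as $N\to\infty$. Uniformly in $k\le k_0$, this gives
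$$s_k=s^\circ+o(1),\qquad R=\|s^\circ\|+o(1),\qquad x_k=\rho\xi^\circ+\sigma(k_0-k)s^\circ+o(\rho).$$
In particular $x_k=O(\rho)$, and the triangle inequality yields
$$R\|x_k\|-\langle s_k,x_k\rangle\le2\rho\|s^\circ\|+o(\rho)\le\rho .$$

*The steps $k_0<k\le N$.* Now $a_k=0$ and $R\|\cdot\|\le\nu$, so (20) equals $\sigma\Gamma(z,s^j)$. Lemma 2a) keeps $\|s^j\|\le R$. The algorithm therefore coincides with the planar iteration.

Apply Lemma 2b) with $k'=\lceil N/4\rceil$, for which $\rho_{k'}=O(\sqrt{\delta_N})\to0$. For $N/2\le k\le N$ we have $\kappa_k\ge4^{-q}\gamma/2$. Hence $\tau_{n_k}\ge ck^{2q}$.

*The objective values.* We always have $F\ge b_k^2/(2H)$, which is $\Omega(1/H)$ when $k=O(H)$. If $q\ge1/2$, this covers all $k\le N$. If $q<1/2$, it covers $k\le k_0$, because $k_0=O(H)$. For the remaining $k$, Lemma 2a) gives $F\ge\sigma\nu(x_k)\ge\delta_N/2=\Omega(1/H)$. ∎

Finally, we prove the claim on averages made in Section 3. The coordinate $b$ does not affect the inner loops, so we may take $H=N$ instead. Before rescaling, every convex combination of the first $N$ iterates then has $b\ge1/4$, and so has error $\Omega(1/N)$. By (3), these $N$ steps cost $\Omega(N^{1+q})$ inner iterations. Taking $N$ of order $1/\epsilon$ gives the bound $\Omega(\epsilon^{-1-q})$.
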